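# A Shorter Impossibility Proof for the Shutdown Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Audere [1] showed that two natural requirements on a shutdown-indifferent agent can force it into circular preferences. This note gives a shorter proof, which covers every nonconstant utility function directly and needs no payoff table.

Let U be a real-valued utility function on outcomes, and let P be an event, such as shutdown. Write X ≺ Y when the agent strictly prefers action Y to action X. This relation need not be complete or transitive. It is *circular* if some finite chain X ≺ ⋯ ≺ X returns to its start. The two requirements are these.

**Sane pure bets.** If Pr(P|X) = Pr(P|Y) and E(U|X) < E(U|Y), then X ≺ Y.

**Weak indifference.** If E(U|X,P) < E(U|Y,P) and E(U|X,¬P) < E(U|Y,¬P), with all four quantities defined, then X ≺ Y.

**Theorem.** *Let U take at least two values, and let 0 < p < q < 1. There is a decision problem with four actions and an event P, of probability p or q under each action, in which every agent satisfying both conditions has circular preferences.*

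As in [1], the event is constructed along with the decision problem. The example in [1] has p = 0.1 and q = 0.9. Here the agent's influence over P may be arbitrarily small.

The idea is to take a single case in which paying to influence P raises expected utility, and to place two flat payments in the gap between the two expected utilities.

## The proof

Neither condition changes under a positive affine rescaling of U, so assume that two outcomes have utilities −1 and 1. For x in [−1, 1], to *pay x* means to run the lottery between these outcomes that has expected utility x. Each action will toss a biased coin and then make a payment. Let P be the event that the coin lands heads.

Choose a fee ε with 0 < ε < q − p, and then numbers a and b with

$$p<a<b<q-\varepsilon .$$

Offer the agent these actions:

- **A** gives P probability p, and pays 1 if P occurs and 0 otherwise. Its expected utility is p.
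- **B** gives P probability q, and makes the same payments less the fee. Its expected utility is q − ε.
- **A′** gives P probability p, and pays a either way.
- **B′** gives P probability q, and pays b either way.

Then

$$A\;\prec\;A'\;\prec\;B'\;\prec\;B\;\prec\;A .$$

The first and third steps follow from sane pure bets, since p < a and b < q − ε. The second and fourth follow from weak indifference, since a < b and ε > 0. ∎

## Further remarks on the two conditions

The proof above uses nothing from this section.

**Why the conditions conflict.** The first three steps do not depend on the particular bet. They lead from any action to any action of higher expected utility, provided that both leave P uncertain and the intermediate flat payments are available. Together, then, the conditions rebuild ordinary expected utility maximization through chains of preferences. An ordinary maximizer would pay the fee, which weak indifference forbids.

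**Four actions are necessary.** Consider only the preferences that the two conditions require. Each condition alone gives a transitive, irreflexive relation. Consecutive steps of the same kind can therefore be merged, so a shortest cycle alternates between the conditions and has even length. A cycle of length two would need two actions with the same probability of P, one of them better given P and given ¬P but worse on average. That is impossible. Hence the conditions never force a cycle on three or fewer actions.

**The intuitive indifference condition.** A second condition in [1] requires indifference, X ∼ Y, whenever X and Y have equal expected utilities given P and equal expected utilities given ¬P. It is shown there that this condition also conflicts with sane pure bets, assuming that X ≺ Y ∼ Z implies X ≺ Z. For a direct proof, use the four actions above with ε = 0 and p < a = b < q. Then

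$$A\prec A'\sim B'\prec B\sim A,$$

and the same assumption gives A ≺ B′ ≺ A.

**An event fixed in advance.** Suppose that P is a given set of outcomes, such as those involving shutdown, and that actions may be any finite lotteries over outcomes. The theorem holds for this P provided that U is nonconstant both on P and on ¬P.

To see this, note that adding a constant to U on P changes neither condition, because both sides of each inequality move equally. Choose two outcomes of different utility in P, and two in ¬P. Add a constant on P so that the two pairs have the same midpoint, and rescale so that each pair spans an interval containing [−1, 1]. The proof now applies, using the first pair for payments after heads and the second after tails.

The proviso is needed. If U is constant on P or on ¬P, weak indifference never applies, and ranking by expected utility satisfies both conditions without cycles.

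## Application to the 2015 Corrigibility paper, and other earlier work

Theorem 5 of Soares et al. [2] says that their utility-indifferent agent chooses its first action as would a maximizer of its normal utility function who believed that the shutdown button would not be pressed. Let U be that utility function and let P be the event that the button is not pressed. If A, A′, B′ and B are offered as first actions, the agent values them at 1, a, b and 1 − ε respectively.

Since a < b < 1 − ε < 1, the agent accepts every step of the cycle except the first. It keeps a bet worth p in preference to a flat payment of a, even when p is near 0 and a is near 1. This recovers the observation in [1] that the agent accepts arbitrarily bad odds against being shut down.

The impossibility theorem, and the use of a four-cycle alternating between the two conditions, are due to [1], whose proof is the only earlier one I know. The ingredients of the present proof are also familiar:

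- That expected utility maximizers may pay to influence shutdown is central to [2] and to Thornley [3].
- The pair A, B is an instance of Simpson's paradox.
- Comparing gambles through flat payments is the standard method of certainty equivalents.
- Welfare economics has a closely analogous conflict, between coordinatewise dominance and respect for each person's own ranking of bundles [4, 5, 6]. The two probabilities of P play the role of two people whose indifference curves cross.

## Conclusion

The proof in [1] arranges two opposite bets and a fee that depends on both the bet and the direction of influence. It checks the cycle against a sixteen-entry table, and then asserts the extension to other utility functions without giving a construction. The proof here uses one bet, one fee and two numbers chosen from an interval. Each preference can be read off from those choices, and all nonconstant utility functions are covered at once. The cycle still has four actions, which is the fewest possible.
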